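# On the Fairness Lost by Coresets for Individually Fair Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

A clustering that is α-fair on a coreset may be less fair on the full data. The coresets of Chhaya et al. (2022) turn α into 2α+1, and they slightly enlarge the neighbourhood of n/k points that defines the fair radius. We ask how much of this loss is unavoidable, and whether a larger neighbourhood, of λn/k points, buys a smaller factor. We answer both questions exactly. In general metrics the optimal factor is α+2 for every λ. In Euclidean space it is an explicit algebraic function of α, smaller than α+1, that depends on λ only through ⌈λ⌉. Above this threshold poly(k) points suffice, in any dimension and for any n. Below it Ω(n/k) points are necessary, already in dimension O(log n). For α > √2 we also determine the exact degree of the polynomial near the threshold.

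## 1 INTRODUCTION

Individual fairness (Jung et al., 2019) asks that each of n points have one of the k centers nearby, where the meaning of nearby depends on the local density. The fair radius of a point is the radius of the smallest ball around it that holds n/k points. A solution is α-fair if it serves every point within α times its fair radius.

Chhaya et al. (2022) introduced coresets for this problem. Every fair solution must remain feasible on the coreset, and every solution feasible on the coreset must be approximately fair on the data. Their definition relaxes fairness in two ways: α becomes O(α), and n/k becomes (1+O(ε))n/k. The second relaxation shrinks as the coreset grows, but their bound on the first stays at 2α+1. For α = 2, the smallest value at which a fair solution exists in every metric, a solution computed on the coreset is certified only with factor 5.

We study the best possible trade-off between the two relaxations. Suppose that the guarantee on the data is measured with neighbourhoods of λn/k points, and let q = ⌈λ⌉. Define

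$$
\beta_q(\alpha)=\max_{0\le h\le 1}\ \min\Big\{\,h+\sqrt{\alpha^2-h^2},\ \ 1+\alpha\sqrt{\tfrac{2q}{q-1}(1-h^2)}\,\Big\},\tag{1}
$$

where the second term is +∞ for q = 1. Our contributions are the following.

1. We show that $\beta_q(\alpha)$ is the exact threshold in Euclidean space. Every larger factor is achieved by poly(k) points (Theorem 3), and every smaller factor needs Ω(n/k) points (Theorem 8). In particular, an arbitrarily small enlargement of the neighbourhood buys as much as doubling it.
2. For λ > 1 we obtain the same factors with weighted coresets of the kind defined by Chhaya et al. These preserve the k-median cost, determine their own fair radii, and have size independent of n (Corollary 6).
3. For α > √2 and a factor $\beta_q(\alpha)+\xi$ with ξ small, the optimal size is $\tilde\Theta(k^{J+q})$, except possibly at the values of ξ where J jumps. Here J = Θ(log(1/ξ)) is an integer given by an explicit recurrence (Theorem 9).
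4. In general metrics the threshold is α+2 for every λ (Proposition 2 and Theorem 8).

Table 1: The fairness factor guaranteed on the full data.

| | α = 1 | α = 2 | α → ∞, up to o(1) |
|---|---|---|---|
| Chhaya et al., λ = 1+O(ε) | 3 | 5 | 2α+1 |
| Threshold, general metrics | 3 | 4 | α+2 |
| Threshold, Euclidean, λ = 1 | √2 | 2.732 | α+1 |
| Threshold, Euclidean, 1 < λ ≤ 2 | √2 | 2.689 | α+√3/2 |
| Threshold, Euclidean, 2 < λ ≤ 3 | √2 | 2.674 | α+√(2/3) |
| Threshold, Euclidean, λ → ∞ | √2 | 2.641 | α+1/√2 |

Much of the gain comes at small sizes. For α = 2 and 1 < λ ≤ 2, Theorem 3 gives factor 3.19 with Õ(k²) points and factor 2.95 with Õ(k³) points.

## 2 RELATED WORK AND NOTATION

Bicriteria algorithms for individually fair clustering were given by Mahabadi and Vakilian (2020), Chakrabarty and Negahbani (2021), Vakilian and Yalçıner (2022) and Bateni et al. (2024). Dabas et al. (2026) find a computational threshold on the radius factor for the facility location variant. These algorithms work on the whole input. Coresets for group fairness and capacities are well developed (see Prabhu et al., 2026), but those constraints restrict the assignment of points and not the location of the centers.

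The closest work is that of Chhaya et al. (2022). Their coreset has size $O(k^2\epsilon^{-2}d\log k+k\epsilon^{-3}\log n)$, and the factor 2α+1 comes from the proof of their Theorem 7. We know of no earlier lower bound for such coresets. Our metric upper bound follows directly from the greedy selection of Chan et al. (2006) and Jung et al. (2019), so in general metrics only the lower bound is new.

Fairness constraints resemble the k-center objective. For one center, Goel et al. (2001) give a √2-approximation of furthest neighbours in high dimension. Agarwal and Sharathkumar (2010) prove space lower bounds at the same constant using nearly orthogonal vectors, which we also use. See Filtser et al. (2025) and Kluk et al. (2026) for recent k-center coresets. Our problem differs because the radii are determined by the data. This is the source of the restriction h ≤ 1 and of the second term in (1).

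Our thinning step is modelled on the sunflower argument of Erdős and Rado (1960). Our sampling lemma combines the double sampling of Haussler and Welzl (1987) with terminal embeddings (Narayanan and Nelson, 2019). Huang and Vishnoi (2020) and Braverman et al. (2021) used such embeddings to remove the dimension from cost coresets.

**General Notation and Background:** The data P is a multiset of n points, and m = n/k. The closed ball is B(x,r). For 1 ≤ λ ≤ k, let $r_\lambda(x)$ be the least r for which B(x,r) holds at least λm points of P. A *solution* is a set S of at most k points of the ambient space. It is *(β,λ)-fair* if $\operatorname{dist}(x,S)\le\beta r_\lambda(x)$ for all x ∈ P, and *α-fair* if it is (α,1)-fair.

Throughout, α ≥ 1, q = ⌈λ⌉ and η = λ−q+1 ∈ (0,1]. We write f(h) and g(h) for the two terms in (1), and $\beta_q$ for $\beta_q(\alpha)$. Note that $\alpha<\beta_q<\alpha+1$. Hidden constants may depend on α, β and λ unless stated otherwise. All proofs are in the appendix.

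## 3 CORESETS ABOVE THE THRESHOLD

The following definition makes the two relaxations explicit.

**Definition 1.** *Let C ⊆ P and ρ: C → [0,∞). A solution S is feasible for (C,ρ) if dist(y,S) ≤ αρ(y) for all y ∈ C. The pair (C,ρ) is an (α,β,λ)-coreset if*

1. *every α-fair solution is feasible, and*
2. *every feasible solution is (β,λ)-fair.*

*It is a weighted coreset with error ε if there are also weights $w_y\ge0$ of total W and a number τ such that*

3. *$\sum_{y\in C}w_y\operatorname{dist}(y,S)\in(1\pm\epsilon)\sum_{x\in P}\operatorname{dist}(x,S)$ for every solution S, and*
4. *$\rho(y)=\sup\{r: w(B(y,r))\le\tau W/k\}$ for all y ∈ C.*

Condition 4 is the weighted fair radius of Chhaya et al. With τ = 1+O(ε), their construction is a weighted (α, 2α+1, 1+O(ε))-coreset. Our lower bounds use only conditions 1 and 2, so they hold however the radii are stored or computed.

We first record what simple methods give.

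**Proposition 2.** *In any metric space, P has an (α, α+2, 1)-coreset of size at most k. In $\mathbb R^d$, for 0 < δ ≤ 1/2, it has an (α, (1+2δ)α, 1)-coreset of size $k\delta^{-O(d)}$.*

Thus almost nothing is lost in low dimension. The rest of this section treats Euclidean space of arbitrary dimension.

### 3.1 Coreset Construction Algorithm

Here is the intuition behind (1). An omitted point x with $r_\lambda(x)=1$ can be protected in two ways.

- We keep a point of its neighbourhood whose fair radius is D. Then x is served within 1+αD.
- We keep many points that form, together with x, a star with orthogonal spokes of length h. Some center serves many of them, so it lies within about $\sqrt{\alpha^2-h^2}$ of the hub. Then x is served within about f(h).

The two are linked. If all points in the neighbourhood have fair radius at least D, then q of them are pairwise at least D apart. The points within distance 1 of all q lie in a ball of squared radius $1-\frac{q-1}{2q}D^2$. So a large D forces short spokes.

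Fix $\beta>\beta_q$ and define

$$
V=1-\frac{q-1}{2q}\Big(\frac{\beta-1}{\alpha}\Big)^2,\qquad v_0=0,\qquad 2v_{j+1}=v_j+\Big(\beta-\sqrt{\alpha^2-v_j}\Big)^2.\tag{2}
$$

Let J be the least j ≥ 0 with $v_{j+1}>V$. Appendix A shows that J is finite.

Put γ = η/(2q) if λ > 1, and γ = 0 if λ = 1. Write $r=r_{1+\gamma}$ and $R=r_\lambda$, so that $r_1\le r\le R$. The margin γ leaves room to add weights later. A tuple $(y_1,\dots,y_q)\in P^q$ is a *chain* if $\|y_i-y_j\|\ge r(y_i)$ whenever i < j. For 0 < δ ≤ 1/2 and a large absolute constant c, set

$$
p=\frac{\eta}{2k^q},\qquad M=\Big\lceil\frac{c}{p\delta^2}\log^2\frac{2q}{p\delta}\Big\rceil,\qquad L=\lceil1+1/\delta\rceil,\qquad\theta_j=2(1+\delta)v_j.
$$

> **In:** P ⊂ $\mathbb R^d$, parameters k, α, β, λ, δ, and estimates $\hat r$ with $r\le\hat r\le R$
> **Out:** A subset A with radii r
>
> 1. Draw M independent uniform tuples from $P^q$. Retain those that are chains, and put their points in A.
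> 2. Assign each x ∈ P to a retained chain that minimizes $\max_i\|x-y_i\|$. Let u(x) be the larger of this value and $\hat r(x)$.
> 3. **for** each chain that has assigned points **do**
>    - Let $D=\min_i r(y_i)$. Add to A an assigned point a of least u(a).
>    - Split the assigned points with δu(x) < u(a) into buckets {x : U/(1+δ) < u(x) ≤ U}, where $U=(1+\delta)^iu(a)$ and i ≥ 0.
>    - For each bucket with U+αD > βU, run Algorithm 2 with U as the unit of length, and add its output to A.
>
> **Algorithm 1:** Coreset for the fairness constraints

> **In:** A finite set X
> **Out:** A subset of kept points, each labelled by a word of length J over kL letters
>
> **for** each x ∈ X **do**
> 1. If a kept point is at squared distance less than $\theta_1$ from x, discard x.
> 2. Otherwise, for j = 1,…,J, choose the j-th letter of x so that no kept point at squared distance less than $\theta_{j+1}$ from x shares its first j letters. If no letter works, discard x.
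> 3. If x was not discarded, keep it.
>
> **Algorithm 2:** Thinning

### 3.2 Analysis of Algorithm

**Theorem 3.** *Let $\beta>\beta_q$. With probability at least 0.99, Algorithm 1 returns an $(\alpha,(1+\delta)^3\beta,\lambda)$-coreset of size at most*

$$
s=O\big(qM+M\delta^{-2}\log(1/\delta)\,(3k/\delta)^J\big),
$$

*with an absolute hidden constant. Consequently, every $P\subset\mathbb R^d$ has an (α,β,λ)-coreset of size $O(k^{J+q}\log^2(2k))$. Including the computation of $\hat r$, the time taken is O(nd(s+k log n)) for λ > 1 and O(nd(s+n)) for λ = 1.*

The theorem rests on two lemmas. The first provides a chain near every point. The second shows that thinning protects the points it discards.

**Lemma 4.** *With probability at least 0.999, for every x ∈ P some retained chain lies in B(x,(1+δ)R(x)).*

**Lemma 5.** *Let X lie in a ball of squared radius V. Algorithm 2 keeps at most $L(kL)^J$ points. If a solution is within distance α of every kept point, then it is within (1+δ)β of every point of X.*

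Adding a sample of the kind used by Chhaya et al. lets us drop the stored radii and preserve the cost.

**Corollary 6.** *Let λ > 1, $\beta>\beta_q$ and 0 < ε < 1. Every $P\subset\mathbb R^d$ has a weighted (α,β,λ)-coreset with error ε and size $\tilde O(k^{J+q}+k^2d/\epsilon^2)$. A feasible solution of least weighted cost is (β,λ)-fair, and its cost on P is at most (1+ε)/(1−ε) times that of any α-fair solution.*

## 4 LOWER BOUNDS

All our lower bounds use one criterion for a point to be indispensable.

**Lemma 7.** *Let P lie in a normed space, and let x ∈ P satisfy $r_1(x)=r_\lambda(x)=1$. Suppose that a set S of at most k−1 centers has dist(x,S) > β, and that*

$$
\operatorname{dist}(y,S)\le\min\{\alpha r_1(y),\ \alpha+\|x-y\|\}
$$

*for every y ∈ P not located at x. Then every (α,β,λ)-coreset contains a copy of x.*

**Theorem 8.** *Let k ≥ q+3 and n = km for an integer m ≥ q+3.*

1. *If $\beta<\beta_q$, there is a Euclidean instance of dimension O(log n) on which every (α,β,λ)-coreset has at least ⌊(m−1)/q⌋ points.*
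2. *If β < α+2, there is an instance in $\ell_\infty$ on which every (α,β,λ)-coreset has at least m−2 points.*

*In each case, any summary that accepts all α-fair solutions and rejects all solutions that are not (β,λ)-fair needs at least as many bits in the worst case.*

Finally, the exponent J+q in Theorem 3 cannot be improved near the threshold.

**Theorem 9.** *Fix α > √2 and λ ≥ 1. There is $\xi_0>0$ such that the following hold for $\beta=\beta_q+\xi$ with $0<\xi<\xi_0$.*

1. *J = Θ(log(1/ξ)), with constants that depend only on α and λ.*
2. *If $v_J\ne V$, then for all large k there is a Euclidean instance on which every (α,β,λ)-coreset has $\Omega(k^{J+q})$ points.*

For j ≥ 1 the value $v_j$ increases strictly with β, while V does not increase. The condition $v_J\ne V$ therefore excludes at most one β for each value of J.

## 5 CONCLUSION

We have determined the fairness factor that a small coreset must lose, for every neighbourhood size, in both general and Euclidean metrics. Some questions remain. We do not treat $\beta=\beta_q$ itself, and we show that the exponent of k is optimal only for α > √2 near the threshold. For λ = 1 our coresets store their radii, and we do not know whether weights alone can achieve the same factor. Our lower bounds concern summaries that certify every feasible solution, as the definition of Chhaya et al. requires. A summary that only has to produce one good solution may lose less.

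## References

Agarwal, P. K. and Sharathkumar, R. (2010). Streaming algorithms for extent problems in high dimensions. In *SODA*.

Bateni, M., Cohen-Addad, V., Epasto, A., and Lattanzi, S. (2024). A scalable algorithm for individually fair k-means clustering. In *AISTATS*.

Braverman, V., Feldman, D., and Lang, H. (2016). New frameworks for offline and streaming coreset constructions. *arXiv:1612.00889*.

Braverman, V., Jiang, S. H.-C., Krauthgamer, R., and Wu, X. (2021). Coresets for clustering in excluded-minor graphs and beyond. In *SODA*.

Chakrabarty, D. and Negahbani, M. (2021). Better algorithms for individually fair k-clustering. In *NeurIPS*.

Chan, T.-H. H., Dinitz, M., and Gupta, A. (2006). Spanners with slack. In *ESA*.

Chhaya, R., Dasgupta, A., Choudhari, J., and Shit, S. (2022). On coresets for fair regression and individually fair clustering. In *AISTATS*.

Dabas, R., Khuller, S., and Maiti, M. (2026). Individually fair facility location. *arXiv:2611.16138*.

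Erdős, P. and Rado, R. (1960). Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35:85–90.

Feldman, D. and Langberg, M. (2011). A unified framework for approximating and clustering data. In *STOC*.

Filtser, A., Jiang, S. H.-C., Li, Y., Naredla, A. M., Psarros, I., Yang, Q., and Zhang, Q. (2025). Faster approximation algorithms for k-center via data reduction. *arXiv:2502.05888*.

Goel, A., Indyk, P., and Varadarajan, K. (2001). Reductions among high dimensional proximity problems. In *SODA*.

Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151.

Huang, L. and Vishnoi, N. K. (2020). Coresets for clustering in Euclidean spaces: Importance sampling is nearly optimal. In *STOC*.

Jung, C., Kannan, S., and Lutz, N. (2019). A center in your neighborhood: Fairness in facility location. *arXiv:1908.09041*.

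Kluk, K., Le, H., Nadara, W., Pilipczuk, M., Tierno, H., and Vinayak (2026). A polynomial coreset for furthest neighbor in planar metrics. *arXiv:2603.28100*.

Langberg, M. and Schulman, L. J. (2010). Universal ε-approximators for integrals. In *SODA*.

Mahabadi, S. and Vakilian, A. (2020). Individual fairness for k-clustering. In *ICML*.

Narayanan, S. and Nelson, J. (2019). Optimal terminal dimensionality reduction in Euclidean space. In *STOC*.

Prabhu, M., Schwiegelshohn, C., Shyam, S., and Waingarten, E. (2026). Coresets for capacitated clustering via dual concentration. *arXiv:2611.09600*.

Vakilian, A. and Yalçıner, M. (2022). Improved approximation algorithms for individually fair clustering. In *AISTATS*.

# Supplementary Material

## A APPENDIX

We use two published results.

**Theorem 10** (Narayanan and Nelson, 2019). *For a set $Y\subset\mathbb R^d$ of at most N points, N ≥ 2, and 0 < δ < 1, there is a map $\phi:\mathbb R^d\to\mathbb R^t$ with $t=O(\delta^{-2}\log N)$ such that $\|x-y\|\le\|\phi(x)-\phi(y)\|\le(1+\delta)\|x-y\|$ for all $x\in\mathbb R^d$ and y ∈ Y.*

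**Theorem 11** (Langberg and Schulman, 2010; Feldman and Langberg, 2011; Braverman et al., 2016). *The sensitivities $\sup_S\operatorname{dist}(x,S)/\sum_{y\in P}\operatorname{dist}(y,S)$ of the points of $P\subset\mathbb R^d$ sum to O(k). Let $s_x$ be upper bounds on them, with sum Σ. Draw $t\ge c\,\Sigma\epsilon^{-2}kd\log(2k)\log(2\Sigma)$ points independently with probabilities $s_x/\Sigma$, and give each draw the weight $\Sigma/(ts_x)$. Then condition 3 of Definition 1 holds with probability at least 0.999.*

For points $a_1,\dots,a_\ell$ with mean $\bar a$, and any point z, we have

$$
\frac1\ell\sum_i\|z-a_i\|^2=\|z-\bar a\|^2+\operatorname{Var},\qquad\text{where }\operatorname{Var}=\frac1{2\ell^2}\sum_{i,j}\|a_i-a_j\|^2.\tag{3}
$$

We also check that J is finite when $\beta>\beta_q$. If $h^2\le V$, then $g(h)\ge\beta>\beta_q$, so (1) gives $f(h)\le\beta_q$. Write $b_j=\beta-\sqrt{\alpha^2-v_j}$. Whenever $v_j\le V$, we therefore have

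$$
b_j-\sqrt{v_j}=\beta-f(\sqrt{v_j})\ge\beta-\beta_q,\qquad v_{j+1}-v_j=\tfrac12(b_j^2-v_j).\tag{4}
$$

So the sequence increases by at least $(\beta-\beta_q)^2/2$ at each step until it exceeds V.

## B PROOFS FOR THE UPPER BOUNDS

### B.1 Proof of Proposition 2

*Proof.* Scan P in order of increasing $r_1$. Keep x if $B(x,r_1(x))$ shares no point of P with the corresponding ball of a kept point. At most k points are kept. Set $\rho=r_1$, so that condition 1 holds. Each x can be attached to a kept point a with $r_1(a)\le r_1(x)$ and $\operatorname{dist}(x,a)\le r_1(x)+r_1(a)$. A feasible S then satisfies

$$
\operatorname{dist}(x,S)\le r_1(x)+(1+\alpha)r_1(a)\le(\alpha+2)r_1(x).
$$

Now let $P\subset\mathbb R^d$. If $r_1(a)\le\delta r_1(x)$, the middle expression is at most $(1+2\delta)\alpha r_1(x)$. The other points attached to a lie in $B(a,2r_1(a)/\delta)$. Add a $\delta r_1(a)$-net of them, which has size $\delta^{-O(d)}$. Since $r_1$ is 1-Lipschitz, each such x is served within $\delta r_1(x)+\alpha(1+\delta)r_1(x)\le(1+2\delta)\alpha r_1(x)$. □

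### B.2 Proof of Lemma 4

*Proof.* Fix x and build a chain inside B(x,R(x)) one point at a time. The open ball of radius r(y) around any y holds fewer than (1+γ)m points. So the number of choices for $y_i$ is at least

$$
\lambda m-(i-1)(1+\gamma)m\ge(q-i+\eta/2)m.
$$

Hence a uniform tuple is a chain inside B(x,R(x)) with probability at least p.

Draw a second, independent sample of M tuples. Let E be the event that, for some x, the first sample has no chain in B(x,(1+δ)R(x)) while the second has at least pM/2 chains in B(x,R(x)). Since pM ≥ 8, Chebyshev's inequality shows that the lemma fails with probability at most 2 Pr(E).

Pair the i-th tuples of the two samples and condition on the M unordered pairs. Their points form a set Y of size at most N = 2qM. Apply Theorem 10 to Y, and put

$$
F_x=\{y\in Y:\|\phi(x)-\phi(y)\|\le(1+\delta)R(x)\}.
$$

Then $Y\cap B(x,R(x))\subseteq F_x\subseteq B(x,(1+\delta)R(x))$. Balls in $\mathbb R^t$ have VC dimension t+1, so there are at most $(N+1)^{t+1}$ distinct sets $F_x$.

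On E, some $F_x$ contains at least pM/2 of the drawn chains, and all the drawn chains that it contains belong to the second sample. The pairs are ordered independently and uniformly, so for a fixed set this has probability at most $2^{-pM/2}$. The failure probability is thus at most $2(N+1)^{t+1}2^{-pM/2}$. As $t=O(\delta^{-2}\log N)$, this is below 0.001 when c is large. □

### B.3 Proof of Lemma 5

*Proof.* By construction, for 0 ≤ j ≤ J, two kept points that share their first j letters have squared distance at least $\theta_{j+1}$. By (3), any L points with pairwise squared distances at least $\theta_j$ have

$$
\operatorname{Var}\ge(1-1/L)(1+\delta)v_j\ge v_j.\tag{5}
$$

Every subset of X has variance at most V, and $V<v_{J+1}$. So fewer than L kept points carry any one word, which proves the size bound.

Let S be within α of all kept points, and let x be discarded. If this happened in step 1, then

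$$
\operatorname{dist}(x,S)\le\sqrt{\theta_1}+\alpha=\sqrt{1+\delta}\,(\beta-\alpha)+\alpha\le(1+\delta)\beta.
$$

Otherwise all letters were blocked at some position j ≤ J. Choose one blocking point for each letter. These kL points share their first j−1 letters, so their pairwise squared distances are at least $\theta_j$. Each is at squared distance less than $\theta_{j+1}$ from x.

Some center z ∈ S is within α of L of them. Let $\bar a$ be the mean of these L points. Applying (3) and (5) to z and to x gives

$$
\|z-\bar a\|^2\le\alpha^2-v_j,\qquad\|x-\bar a\|^2\le\theta_{j+1}-v_j=b_j^2+2\delta v_{j+1}.
$$

By (4) we have $v_j\le b_j^2$, and hence $v_{j+1}\le b_j^2$. So $\|x-\bar a\|\le(1+\delta)b_j$, and

$$
\|x-z\|\le(1+\delta)b_j+\sqrt{\alpha^2-v_j}\le(1+\delta)\beta.\qquad\square
$$

### B.4 Proof of Theorem 3

*Proof.* Condition 1 holds because $r\ge r_1$. Assume the event of Lemma 4, so that r(x) ≤ u(x) ≤ (1+δ)R(x) for all x. Let S be feasible. It suffices to show that $\operatorname{dist}(x,S)\le(1+\delta)^2\beta u(x)$ for every x. Let $(y_1,\dots,y_q)$ be the chain of x, with a and D as in the algorithm.

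*Case 1: u(a) ≤ δu(x).* Passing from x to $y_1$, then to a and then to S, we get

$$
\operatorname{dist}(x,S)\le u(x)+u(a)+\alpha u(a)\le(1+2\delta)\alpha u(x).
$$

*Case 2: x lies in a bucket with U+αD ≤ βU.* The chain point of radius D belongs to A. So dist(x,S) ≤ U+αD ≤ βU ≤ (1+δ)βu(x).

*Case 3: x lies in a bucket with U+αD > βU.* The chain points are pairwise at least D apart, and D > (β−1)U/α. Let $\bar y$ be their mean. By (3), every point x′ of the bucket satisfies

$$
\|x'-\bar y\|^2\le U^2-\frac{q-1}{2q}D^2\le VU^2.
$$

Each kept point of the bucket has r ≤ U, so S serves it within αU. Lemma 5 now gives dist(x,S) ≤ (1+δ)βU ≤ (1+δ)²βu(x).

*Size.* Each of the at most M chains contributes q+1 points and $O(\delta^{-1}\log(1/\delta))$ buckets. Lemma 5 and L ≤ 3/δ give the bound s. To obtain the factor β itself, run the algorithm with $\beta'=\beta/(1+\delta)^3$. For a sufficiently small δ that depends only on α, β and λ, we still have $\beta'>\beta_q$. By continuity, the strict inequality $v_{J+1}>V$ also persists. So J does not increase, and the size is $O(k^{J+q}\log^2(2k))$.

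*Time.* The value r(y) for one point takes O(nd) time by selection. Given $\hat r$, the algorithm therefore takes O(nds) time. For λ = 1, we compute $\hat r=r_1$ exactly. For λ > 1, we draw O(k log n) uniform points, and let $\hat r(x)$ be the least radius around x that captures a fraction (1+γ+λ)/(2k) of them. Since 1+γ < λ, Chernoff bounds give $r\le\hat r\le R$ on all of P with probability at least 0.999. □

### B.5 Proof of Corollary 6

*Proof.* Let (A,r) be the (α,β,λ)-coreset of Theorem 3. Take sensitivity bounds with sum O(k) and add their average to each. This doubles the sum and makes every sampling probability at least 1/(2n). Draw

$$
t=\tilde O\big(k^2d/\epsilon^2+k\gamma^{-2}\log(2|A|)\big)
$$

points as in Theorem 11. Let C consist of this sample together with A, whose points receive no additional weight. Then condition 3 holds. Define ρ by condition 4 with τ = 1+γ/2.

Each draw has weight at most 2n/t, and the weight of a fixed subset of P has expectation equal to its size. By Chernoff bounds, each of the following fails with probability $\exp(-\Omega(\gamma^2t/k))$:

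- W ∈ (1±γ/10)n;
- for a given a ∈ A, the ball B(a,r(a)) has weight at least (1+3γ/4)m;
- for a given y ∈ C, the open ball of radius $r_1(y)$ around y has weight at most (1+γ/4)m.

In the last item, if y is a sampled point we condition on its own draw, which contributes at most 2n/t ≤ γm/20. By a union bound over O(t+|A|) events, all of these hold with probability at least 0.99.

The first item gives (1+γ/4)m < τW/k < (1+3γ/4)m. Hence $\rho\ge r_1$ on C, which proves condition 1. Also ρ ≤ r on A, so a solution feasible for (C,ρ) is feasible for (A,r). This proves condition 2. The last claim follows from conditions 1 and 2 and two applications of condition 3. □

## C PROOFS FOR THE LOWER BOUNDS

### C.1 Proof of Lemma 7

*Proof.* Suppose that a coreset (C,ρ) contains no copy of x. For y ∈ C, let $z_y=x+\alpha(x-y)/\|x-y\|$. The solution $S\cup\{z_y\}$ is α-fair, so it is feasible. Moreover, $\|y-z_y\|=\alpha+\|x-y\|\ge\operatorname{dist}(y,S)$. Therefore

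$$
\operatorname{dist}(y,S)=\operatorname{dist}(y,S\cup\{z_y\})\le\alpha\rho(y).
$$

This holds for all y ∈ C, so S is feasible. But S is not (β,λ)-fair at x, a contradiction. □

### C.2 A Family of Euclidean Instances

Fix an integer K with q ≤ K ≤ k−3, and a number D ∈ (0,1] with 1+αD > β. Put $H^2=1-\frac{q-1}{2q}D^2$.

The *sites* are $y_i=De_i/\sqrt2$ for i ≤ K, so they are pairwise D apart. For a set Q of q indices, let $\bar y_Q$ be the mean of its sites. A *petal over Q* is a point $\bar y_Q+z$, where ‖z‖ = H and z is orthogonal to $e_1,\dots,e_K$. It is at distance exactly 1 from the sites of Q, and farther from all other sites.

Given at most (m−1)/q petals, we place q data points at each petal and m−1 at each site. All remaining points go to one remote location.

The open unit ball around a petal x holds at most m−1 points. The closed one holds at least q(m−1)+q ≥ λm points. Hence $r_1(x)=r_\lambda(x)=1$. The open ball of radius D around a site holds m−1 points, so every site has $r_1\ge D$.

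Fix a petal x. For each site, open a center on the ray from x through that site, at distance αD beyond the site. These centers are at distance at least 1+αD > β from x. Open one more center at the remote location. Lemma 7 now gives the following criterion.

(∗) *If the petals other than x can be covered by at most k−K−2 balls of radius α whose centers are farther than β from x, then every (α,β,λ)-coreset contains a copy of x.*

### C.3 Proof of Theorem 8

*Proof.* For part 1 we may assume β ≥ α. Choose h ∈ [0,1] with f(h) > β and g(h) > β. Then 0 < h < α. Let K = q, and let

$$
D=\min\Big\{1,\sqrt{\tfrac{2q}{q-1}(1-h^2)}\Big\},
$$

with D = 1 if q = 1. Then h ≤ H. Also 1+αD > β, because g(h) > β and β < α+1.

Choose $0<t<\sqrt{\alpha^2-h^2}$ with h+t > β, and then ω > 0 with $h^2+t^2+2ht\omega\le\alpha^2$. Let N = ⌊(m−1)/q⌋. Normalized random sign vectors give unit vectors $u_1,\dots,u_N$ in dimension $O(\omega^{-2}\log(2N))$ with pairwise inner products at most min{ω,1/2}. Place them orthogonally to the sites and to one further unit vector e. With Q = {1,…,q}, put $o=\bar y_Q+\sqrt{H^2-h^2}\,e$, and take the petals $x_j=o+hu_j$.

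The point $o-tu_j$ is within α of every $x_i$ with i ≠ j. Its distance from $x_j$ is h+t > β. By (∗), every coreset contains all N petals.

For part 2, work in $\mathbb R^{m-2}\times\mathbb R^{qm}$ with the maximum norm. Place one point at each of the m−2 petals $x_j=(2e_j-\mathbf 1,0)$ and at each of the qm sites $y_i=(0,2e_i-\mathbf 1)$. Put the remaining points at a remote location. Any two petals are 2 apart, as are any two sites, and a petal and a site are 1 apart. So $r_1(x_j)=r_\lambda(x_j)=1$ and $r_1(y_i)=2$.

The center $(-(\alpha+1)e_j,0)$ is at distance α+2 from $x_j$ and at distance α from the other petals. Its distance from the sites is α+1 ≤ 2α. Together with a center at the remote location, it satisfies Lemma 7 for $x_j$.

For the bound on bits, take either instance and move an arbitrary subset of the petals to the remote location. The lower bounds on the radii of the sites and of the remaining petals still hold, and each remaining petal still has $r_\lambda=1$. So the solution built for $x_j$ is α-fair if $x_j$ was moved, and it is not (β,λ)-fair otherwise. Different subsets therefore need different summaries. □

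### C.4 Proof of Theorem 9

*Proof.* Since α > √2, the derivative of f is at least a positive constant on [0,1]. For q ≥ 2, the function g is decreasing, with g(0) > f(0) and g(1) < f(1). So the maximum in (1) is attained at the point $h_*$ where f and g cross. For q = 1 it is attained at $h_*=1$. In both cases $f(h_*)=\beta_q$, and V equals $h_*^2$ at $\beta=\beta_q$. At $\beta=\beta_q+\xi$ we thus have $h_*^2-O(\xi)\le V\le h_*^2$. In this paragraph and in part 1, constants depend only on α and λ.

*Part 1.* For j ≤ J, put $\Delta_j=h_*^2-v_j+\xi$, so that $\Delta_j\ge\xi$. We have

$$
b_j-\sqrt{v_j}=\xi+f(h_*)-f(\sqrt{v_j})=\Omega(\Delta_j),\qquad b_j+\sqrt{v_j}\ge\beta_q-\alpha.
$$

By (4), $\Delta_j$ shrinks by a constant factor at each step. Hence J = O(log(1/ξ)).

In the other direction, $b_j\le h_*+\xi$ for j ≤ J, so (2) gives $v_{J+1}\le(1-2^{-J-1})(h_*+\xi)^2$. This must exceed $h_*^2-O(\xi)$, and so $2^{-J}=O(\xi)$.

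*Part 2.* Since $v_J<V$, we can choose $\beta'\in(\beta,\beta_q+\xi_0)$ with the same value of J. From now on V and $v_j$ refer to β′. Use the instances of Appendix C.2 with

$$
D=(\beta'-1)/\alpha,\qquad K=\lfloor k/(J+2^q+3)\rfloor.
$$

For small $\xi_0$ we have D ≤ 1. Also H² = V and 1+αD = β′ > β.

For every set Q of q indices, take a complete K-ary tree whose root has height J and whose leaves have height 0. Give every node of every tree its own unit vector, orthogonal to the sites and to the vectors of all other nodes. Place the root at $\bar y_Q$ plus $\sqrt{V-v_J}$ times its vector. Place a node of height j < J at the position of its parent plus $\sqrt{v_{j+1}-v_j}$ times its vector. The leaves are petals over Q. In total there are

$$
\binom Kq K^J=\Omega(k^{J+q})
$$

of them, and we take m large enough to accommodate them all.

Fix a leaf x of the tree of $Q^*$. We verify (∗) using the following observation. Suppose that all leaves in some group have the form o+z, with $\|z\|^2=v$ and z orthogonal to o−x. Consider the point on the ray from x through o that lies $\sqrt{\alpha^2-v}$ beyond o. It is at distance α from all these leaves, and its distance from x is

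$$
\|x-o\|+\sqrt{\alpha^2-v}.\tag{6}
$$

*Leaves in the tree of $Q^*$.* Each leaf other than x lies in the subtree of a node o of some height j < J that is a sibling of x or of one of its ancestors. There are at most JK such nodes. The observation applies with $v=v_j$ and

$$
\|x-o\|^2=2v_{j+1}-v_j=\Big(\beta'-\sqrt{\alpha^2-v_j}\Big)^2.
$$

So (6) equals β′, which exceeds β.

*Leaves in the other trees.* Group the sets $Q\ne Q^*$ by $I=Q\cap Q^*$ and by the least index i in $Q\setminus Q^*$. There are at most $2^qK$ groups. For each group put

$$
o=\frac1q\sum_{l\in I\cup\{i\}}y_l,\qquad\ell=q-|I|,\qquad\sigma=\frac{D^2}{2q^2}.
$$

A leaf of the tree of Q differs from o only in the coordinates of $Q\setminus(Q^*\cup\{i\})$ and of its own tree. The vector o−x uses only the coordinates of $(Q^*\setminus I)\cup\{i\}$ and of the tree of $Q^*$. So the observation applies with

$$
v=V+(\ell-1)\sigma\le1,\qquad\|x-o\|^2=v+2\sigma.
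$$

Thus (6) equals $\sqrt{v+2\sigma}+\sqrt{\alpha^2-v}$. For each ℓ ∈ {1,…,q}, this is a continuous function of β′ that does not depend on k or J. At $\beta'=\beta_q$ it is strictly greater than $f(\sqrt v)$, and $f(\sqrt v)\ge f(h_*)=\beta_q$. It therefore exceeds β′ throughout $(\beta_q,\beta_q+\xi_0)$, provided that $\xi_0$ is small enough.

We have used at most $(J+2^q)K\le k-K-2$ balls. By (∗), every (α,β,λ)-coreset contains a copy of every leaf. □
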